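\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Sym}{Sym}
\begin{document}

\title{Bethe-Peierls variational principle for tensor network states averaged over graph covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exponential growth rate of the squared norm of a tensor network state on a fixed finite graph, averaged over the $M$-fold covers of the graph. The tensors are arbitrary complex arrays: no injectivity, genericity or smallness is assumed. The rate exists as a limit along those $M$ for which the average is non-zero. It equals a sup-inf-max of the Bethe-Peierls function over positive definite messages, where the infimum runs over the homologically non-trivial cycles of middle dimension in the gauge group. The rate is a continuous semialgebraic function of the tensors. When positive, it is approached by approximate solutions of the Bethe-Peierls equations, although an exact solution need not exist. The main tool is an extension of the asymptotic Kempf-Ness theorem to Hermitian norms which are not invariant.
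\end{abstract}

\noindent{\it Keywords\/}: mean-field approximations, tensor networks, graph covers, invariant theory

\noindent PACS numbers: 05.50.+q, 03.67.-a

\bigskip

The Bethe-Peierls (BP) approximation \cite{bethe} has a local and a global form. The local form is a set of self-consistency equations for messages sent along the edges of the lattice. The global form is a variational principle, whose stationary points solve these equations \cite{yfw}. It is the global form which says which solution to take, and which keeps its meaning when there is no solution. It also has an exact interpretation. For non-negative weights, Vontobel \cite{vontobel} proved that it gives the growth rate of the partition function averaged over the $M$-fold covers of the lattice.

The local form is now widely used for quantum problems, in particular for the norm of a tensor network state (PEPS) \cite{cao,alkabetz,tindall}. There the weights are complex and the messages are positive semidefinite matrices. Corrections around a given solution are provided by the loop series \cite{chertkov,evenbly}, and by cluster expansions which converge when the loop terms are small \cite{midha1,midha2}.

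To our knowledge, the global form has not been found in the quantum case. The classical proof counts configurations with given marginals, and this fails when different configurations cancel. The closest work is that of Huang and Vontobel \cite{hv}. They identified the growth rate with the largest BP value, under an explicit condition which makes the BP term dominate its corrections, and conjectured that the condition is unnecessary. Without such a condition the problem is very degenerate. In the states used in practice the physical space of a node is much smaller than the product of its bond spaces, so that the local weights have low rank.

Sums over covers arise naturally in the field theory of Efetov \cite{efetov}, which Parisi and Slanina \cite{ps} extended to general lattice models. Its diagrams are the wrappings of the lattice, and its saddle-point equations are the BP equations. The number of wrappings later became the expansion parameter of the $M$-layer construction \cite{altieri}. Parisi and Slanina observed that the theory has a very large local symmetry, which makes the saddle points degenerate and hinders the calculation.

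In the present work we find the growth rate for every tensor network state on a finite graph (Theorem~\ref{main}). A local symmetry of the edges is here the means of solution. We reduce the sum over wrappings to an integral over the gauge group, and show that the size of this integral is fixed by topology alone (Theorem~\ref{git}). Neither step needs the saddle points to be isolated, or even to exist. We then deduce that the rate is continuous in the tensors (Theorem~\ref{cont}), and recover the BP equations and the BP magnetisation (Theorem~\ref{bp}).

\medskip

We use the notation of \cite{ps} for the lattice. It is a finite oriented graph $\{\mathcal N,\E\}$, possibly with loops and multiple edges. The edge $a$ goes from $\underline a$ to $\bar a$, and $\mathcal I_r$, $\mathcal O_r$ are the sets of edges entering and leaving the node $r$. Each edge carries the space $\C^q$. Each node carries a finite-dimensional Hilbert space $\mathcal H_r$ and an arbitrary tensor
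\[
T_r\in\mathcal H_r\otimes\mathrm{Hom}\Big(\bigotimes_{a\in\mathcal I_r}\C^q,\ \bigotimes_{a\in\mathcal O_r}\C^q\Big).
\]
Every edge enters one node and leaves one node. Therefore
\[
T=\bigotimes_r T_r\in W=\mathcal H\otimes\bigotimes_{a\in\E}\End(\C^q),\qquad \mathcal H=\bigotimes_r\mathcal H_r .
\]
We give $W$ the Hilbert-Schmidt scalar product. The state is $\psi=\Tr T\in\mathcal H$, where the trace is over the edge spaces, and the partition function is $Z=\|\psi\|^2$.

This class contains the classical models with finite state space and non-negative weights, and the double-edge factor graphs with positive semidefinite local functions \cite{cao,hv}. For $\mathcal H=\C$ it contains the squared modulus of any partition function with complex weights. Every vector of $W$ is itself a model on a graph with one node, and we shall allow any $T\in W$.

An $M$-fold cover is a family of permutations $\pi=(\pi_a)\in\mathfrak S_M^{\E}$. The $i$-th copy of the edge $a$ joins $(\underline a,i)$ to $(\bar a,\pi_a(i))$. The state on the cover and the averaged partition function are
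\begin{equation}\label{ZM}
\psi_\pi=\Tr\big(P_\pi T^{\otimes M}\big),\qquad Z_M=(M!)^{-|\E|}\sum_\pi\|\psi_\pi\|^2 ,
\end{equation}
where $P_\pi$ permutes the $M$ copies of each edge space. For one node with $d$ loops, this is an average over the permutation model of random $2d$-regular graphs.

The messages are two families $x=(x_a)$, $y=(y_a)$ of $q\times q$ matrices. Such a family multiplies elements of $W$, from the left or from the right, through its tensor product. We define
\begin{equation}\label{B}
F(x,y)=\langle T,\,xTy\rangle,\qquad B(x,y)=\frac{F(x,y)}{\prod_a\tr(x_ay_a)} .
\end{equation}
The numerator is a product of node terms $F_r$, and $B$ is the usual BP expression for $Z$. The Efetov Lagrangian of the model is $\sum_a\tr(x_ay_a)-\sum_rF_r$, integrated over $y_a=x_a^*$. By Wick's theorem, its diagrams containing each node $M$ times add up to $(M!)^{|\E|-|\mathcal N|}Z_M$.

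The gauge group $\G=GL(q,\C)^{\E}$ acts by $g\cdot T=gTg^{-1}$ and leaves every $\psi_\pi$ unchanged. Any positive definite messages with $\tr(x_ay_a)=1$ can be written as $x=g^*\rho g$, $y=(g^*g)^{-1}$. Here $g\in\G$, and $\rho=(\rho_a)$ is a family of density matrices, which take the place of the classical edge marginals. In these variables
\begin{equation}\label{norm}
B\big(g^*\rho g,(g^*g)^{-1}\big)=\|g\cdot T\|_\rho^2,\qquad\text{where}\quad\|w\|_\rho^2=\langle w,\rho w\rangle .
\end{equation}
The group $\G$ has complex dimension $n=q^2|\E|$ and deformation retracts onto $K=U(q)^{\E}$. Hence $H_n(\G;\mathbb Z)\cong\mathbb Z$, with generator $K$. We call a smooth singular $n$-cycle $\Gamma$ in $\G$ \emph{essential} if its homology class is not zero. For positive definite $\rho$ we set
\begin{equation}\label{vp}
c(\rho)=\inf_{\Gamma\ \text{essential}}\ \max_{g\in\Gamma}\ \|g\cdot T\|^2_\rho,
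\qquad\qquad
Z_*=\sup_{\rho_a>0,\ \tr\rho_a=1}c(\rho).
\end{equation}
By (\ref{norm}), this is a variational problem for the BP function.

\begin{theorem}\label{main}
Let $T\in W$ be arbitrary and let $\D=\{M\ge1:Z_M>0\}$. If the closure of the orbit $\G\cdot T$ contains $0$, then $\D$ is empty and $Z_*=0$. Otherwise $\D$ is non-empty and closed under addition, $Z_*>0$, and
\[
\lim_{M\to\infty,\ M\in\D}Z_M^{1/M}=Z_* .
\]
In particular $\limsup_M Z_M^{1/M}=Z_*$ for every $T$, and this is an ordinary limit whenever $Z\neq0$.
\end{theorem}

The first step of the proof replaces the permutations by an integral over $K$. Let
\begin{equation}\label{uM}
u_M=\int_K(k\cdot T)^{\otimes M}\,\dd k ,
\end{equation}
where $\dd k$ is the Haar probability measure. Norms and seminorms on $W$ are extended to $W^{\otimes M}$ as tensor powers of Hermitian forms. The estimates in the next proof are those used in the estimation of the spectrum of a density matrix \cite{keyl}.

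\begin{lemma}\label{sw}
With the maxima taken over all families of density matrices,
\[
\max_\rho\|u_M\|_\rho^2\ \le\ Z_M\ \le\ (M+q)^{2q^2|\E|}\max_\rho\|u_M\|_\rho^2 .
\]
\end{lemma}

\begin{proof}
Schur-Weyl duality gives $\bigotimes_a(\C^q)^{\otimes M}=\bigoplus_\lambda V_\lambda\otimes U_\lambda$. Here $\lambda=(\lambda_a)$ is a family of partitions of $M$ into at most $q$ parts, and $V_\lambda$, $U_\lambda$ are irreducible representations of $\G$ and $\mathfrak S_M^\E$. Let $D_\lambda$, $d_\lambda$ be their dimensions and $s_\lambda$ the character of $V_\lambda$. Since $u_M$ commutes with $K$,
\[
u_M=\bigoplus_\lambda 1_{V_\lambda}\otimes C_\lambda,\qquad C_\lambda\in\mathcal H^{\otimes M}\otimes\End(U_\lambda).
\]
By gauge invariance we may replace $T^{\otimes M}$ by $u_M$ in (\ref{ZM}). This gives $\psi_\pi=\sum_\lambda D_\lambda\Tr_{U_\lambda}(\pi C_\lambda)$. From the orthogonality relations of $\mathfrak S_M^\E$, and from the definition of $\|\cdot\|_\rho$, we obtain
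\begin{equation}\label{sums}
Z_M=\sum_\lambda\frac{D_\lambda^2}{d_\lambda}\|C_\lambda\|^2,\qquad
\|u_M\|_\rho^2=\sum_\lambda s_\lambda(\rho)\|C_\lambda\|^2 .
\end{equation}
The numbers $d_\lambda s_\lambda(\rho)$ are non-negative and add up to $\prod_a(\tr\rho_a)^M=1$. So $s_\lambda(\rho)\le1/d_\lambda$, which is the first inequality.

The coefficients in (\ref{sums}) factorise over the edges. Consider one edge, with partition $\nu=(\nu_1,\dots,\nu_q)$, and take $\rho_\nu=\mathrm{diag}(\nu/M)$. The dimension formulae of Weyl and Frobenius, and the highest weight term of the character, give
\[
D_\nu\le(M+q)^{q(q-1)/2},\qquad
d_\nu\ge(M+q)^{-q(q-1)/2}\frac{M!}{\prod_i\nu_i!},\qquad
s_\nu(\rho_\nu)\ge\prod_i(\nu_i/M)^{\nu_i}.
\]
The multinomial law with probabilities $\nu/M$ has at most $(M+1)^q$ outcomes, and $\nu$ is the most likely one. Hence $d_\nu s_\nu(\rho_\nu)\ge(M+q)^{-q(q+1)/2}$. It follows that each term of $Z_M$ in (\ref{sums}) is at most $(M+q)^{(3q^2-q)|\E|/2}\max_\rho\|u_M\|_\rho^2$. There are at most $(M+1)^{q|\E|}$ terms.
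\end{proof}

We now have to find the size of the oscillating integral (\ref{uM}). For a $K$-invariant norm this was done by Franks and Walter \cite{fw}; see also \cite{bcv}. In that case the growth rate is the minimal length in the closure of the orbit, the quantity studied by Kempf and Ness \cite{kn}. Our norm $\|\cdot\|_\rho$ is invariant only if all $\rho_a$ are multiples of the identity. For other $\rho$ the convexity and the supermultiplicativity of the invariant case are lost, and the relevant point of the orbit is no longer a minimum. The following general theorem covers this situation. Essential cycles and $u_M$ are defined as above.

\begin{theorem}\label{git}
Let $\G$ be a connected complex reductive group of complex dimension $n$, with maximal compact subgroup $K$. Let $W$ be a finite-dimensional rational representation with an arbitrary Hermitian norm $\|\cdot\|$. For $T\in W$ let $O$ be the closed orbit in the closure of $\G\cdot T$, and put
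\[
c_T=\inf_{\Gamma\ \mathrm{essential}}\ \max_{g\in\Gamma}\|g\cdot T\|^2,\qquad \D=\{M\ge1:u_M\neq0\}.
\]
If $O=\{0\}$, then $\D$ is empty and $c_T=0$. Otherwise $\D$ is non-empty and closed under addition,
\[
\lim_{M\to\infty,\ M\in\D}\|u_M\|^{2/M}=c_T>0,
\]
and $c_T$ is a critical value of the function $\|w\|^2$ on $O$.
\end{theorem}

Choosing a saddle point by a homological condition is the classical idea of steepest descent \cite{pham}. Duistermaat and van der Kallen \cite{dvdk} used it for powers of Laurent polynomials. The difficulty is to exclude cancellations when nothing is known about the saddle points. We do this by duality, without looking at the saddle points at all. We use three known results.

\begin{enumerate}
\item[(a)] The closure of an orbit contains exactly one closed orbit $O$, which is a smooth affine variety. If $O\ne\{0\}$, some homogeneous invariant polynomial of positive degree is non-zero on $O$. There is $T_0\in O$ whose stabiliser $H$ satisfies $H=(H\cap K)\exp(\mathrm i\,\mathrm{Lie}(H\cap K))$ \cite{kn,woodward}.
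\item[(b)] On a Stein manifold, a closed holomorphic form whose periods vanish is the differential of a holomorphic form. Holomorphic functions on a closed complex submanifold extend to the whole manifold. Finitely many global functions which generate a sheaf of ideals at every point also generate its global sections \cite{hormander}.
\item[(c)] Let $\Psi_M\in\Sym^MW$ be unit vectors, with $M\to\infty$ along some sequence. Then there are a subsequence and a probability measure $\mu$ on the unit sphere of $W$ such that
$\langle\Psi_M,(X\otimes1)\Psi_M\rangle\to\int\langle v^{\otimes j},Xv^{\otimes j}\rangle\,\dd\mu(v)$
for every $j$ and every operator $X$ on $W^{\otimes j}$. This is the quantum de Finetti theorem \cite{hudson,ckmr}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{git}]
\emph{Step 1: the upper bound.} Let $\omega$ be the holomorphic bi-invariant $n$-form on $\G$ which restricts to $\dd k$ on $K$. For holomorphic $f$ the form $f\omega$ is closed. If $\Gamma$ is homologous to $jK$ with $j\ne0$, then $u_M=j^{-1}\int_\Gamma(g\cdot T)^{\otimes M}\omega$. Therefore
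\[
\limsup_M\|u_M\|^{2/M}\le c_T .
\]

As a function of $T$, the vector $u_M$ is polynomial and $K$-invariant, hence $\G$-invariant. So it is the same for $T$ and for the point $T_0$ of (a). If $\Gamma$ is essential, so is $\Gamma g_0$ for every $g_0\in\G$, because $\G$ is connected. Letting $g_0\cdot T\to T_0$ we find $c_T\le c_{T_0}$. This settles the case $O=\{0\}$, which we exclude from now on.

\emph{Step 2: existence of the cycle.} Let $R>\limsup_M\|u_M\|^{1/M}$, and let $\mathbb B\subset W$ be the open ball of radius $R$. We show that
\[
\Omega=\{g\in\G:\ g\cdot T_0\in\mathbb B\}
\]
contains an essential cycle. With Step 1, this will give $\limsup_M\|u_M\|^{2/M}=c_T$.

For a polynomial $f$ on $W$ put $\ell(f)=\int_Kf(k\cdot T_0)\,\dd k$. Write the homogeneous part of degree $M$ of $f$ as $f_M(w)=\langle\tilde f_M,w^{\otimes M}\rangle$ with $\tilde f_M\in\Sym^MW$. Then $\ell(f_M)=\langle\tilde f_M,u_M\rangle$. Moreover $\|\tilde f_M\|^2$ equals $\dim\Sym^MW$ times the mean of $|f_M|^2$ on the unit sphere. By Cauchy's inequality, for every $R'>0$,
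\[
|\ell(f)|\le\Big(\sum_{M\ge0}(\dim\Sym^MW)^{1/2}\,\|u_M\|\,(R')^{-M}\Big)\sup_{\|w\|\le R'}|f(w)| .
\]
The series converges for some $R'<R$. Hence $\ell$ extends continuously to all holomorphic functions on $\mathbb B$, even though $K\cdot T_0$ need not lie in $\mathbb B$.

Let $p_i$ be finitely many polynomials generating the ideal of $O$. Let $\xi_1,\dots,\xi_n$ be a basis of $\mathrm{Lie}(K)$. We regard the $\xi_j$ as holomorphic vector fields, both on $W$ and, through left translations, on $\G$. Then
\begin{equation}\label{ward}
\ell(1)=1,\qquad\ell(\xi_jf)=0,\qquad\ell(p_if)=0 .
\end{equation}
For polynomials, the second relation is the invariance of $\dd k$, and the third holds because $K\cdot T_0\subset O$. Polynomials are dense among the holomorphic functions on the ball, so (\ref{ward}) holds for all of these.

Suppose that $\Omega$ contains no essential cycle. Then all periods of $\omega$ on $\Omega$ vanish. The manifold $\Omega$ is Stein, since $g\mapsto(g,g\cdot T_0)$ embeds it as a closed submanifold of $\G\times\mathbb B$. By (b), $\omega$ is the differential of a holomorphic $(n-1)$-form on $\Omega$, which we write as $\sum_jf_j\,\iota_{\xi_j}\omega$. As $\omega$ is invariant, this means
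\begin{equation}\label{div}
\sum_j\xi_jf_j=1\quad\text{on }\Omega .
\end{equation}
(If $\Omega$ is empty this is vacuous, and the rest of the argument is unchanged.)

Right translations by $H$ preserve $\Omega$ and commute with the $\xi_j$. We may therefore average the $f_j$ over right translations by $H\cap K$ without affecting (\ref{div}). By the description of $H$ in (a) and analytic continuation, the averaged functions are invariant under all of $H$. So they descend to holomorphic functions on $\Omega/H=O\cap\mathbb B$. This is a closed submanifold of $\mathbb B$, and by (b) we extend them to $\mathbb B$.

The fields $\xi_j$ are tangent to $O$, so $1-\sum_j\xi_jf_j$ vanishes on $O\cap\mathbb B$. Since $O$ is smooth, the $p_i$ generate its analytic sheaf of ideals. By (b) once more,
\[
1=\sum_j\xi_jf_j+\sum_ip_ih_i\quad\text{on }\mathbb B
\]
with holomorphic $h_i$. Applying $\ell$ and using (\ref{ward}) we get $1=0$. Hence the essential cycle exists.

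\emph{Step 3: existence of the limit.} We have $M\in\D$ if and only if there is a homogeneous invariant polynomial $z$ of degree $M$ with $z(T)=1$. Indeed, such polynomials are the averages over $K$ of arbitrary homogeneous polynomials of that degree, and their values at $T$ are the linear functionals of $u_M$. So $\D$ is closed under addition, and it is non-empty by (a).

For a homogeneous polynomial $f$ of degree $j$, denote by $f\lrcorner$ the contraction of $j$ tensor factors with the symmetric multilinear form of $f$. Thus
\[
f\lrcorner\,u_M=\int_Kf(k\cdot T_0)\,(k\cdot T_0)^{\otimes(M-j)}\,\dd k .
\]
Fix $l\in\D$ and a corresponding invariant $z$. Then $z\lrcorner\,u_M=u_{M-l}$, and consequently
\begin{equation}\label{shift}
\|u_{M-l}\|\le C_l\|u_M\|
\end{equation}
with a constant independent of $M$.

Let $M$ run through the multiples of $l$, and consider the bounded sequence $t_M=\|u_{M-l}\|^2/\|u_M\|^2$. Apply (c) to $\Psi_M=u_M/\|u_M\|$ along any subsequence. For every homogeneous $f$ we have $\|f\lrcorner\,\Psi_M\|^2\to\int|f|^2\dd\mu$. The choices $f=z$ and $f=z^2$ give
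\begin{equation}\label{moments}
t_M\to\int\zeta\,\dd\mu,\qquad t_Mt_{M-l}\to\int\zeta^2\,\dd\mu,\qquad\text{where}\quad\zeta(v)=|z(v)|^2 .
\end{equation}

The measure $\mu$ obeys two constraints. First, if a homogeneous $f$ vanishes on $O$, then $f\lrcorner\,u_M=0$. So $\mu$ is carried by the Zariski closure of the cone $\C O$. This is also its ordinary closure, because the cone is constructible. Second, $u_M$ is invariant, so $\sum_{i=1}^M\xi^{(i)}\Psi_M=0$ for $\xi\in\mathrm{Lie}(\G)$, where $\xi^{(i)}$ acts on the $i$-th factor. Taking the squared norm, dividing by $M^2$ and passing to the limit, we obtain $\int|\langle v,\xi\cdot v\rangle|^2\dd\mu=0$.

Take $v$ in the support of $\mu$ with $z(v)\neq0$, and write $v=\lim s_jw_j$ with $s_j\in\C$ and $w_j\in O$. Then $s_j^l\to z(v)$, so along a subsequence $s_j\to s\ne0$. Since $O$ is closed, $w=v/s$ belongs to $O$. By the second constraint $w$ is a critical point of $\|\cdot\|^2$ on $O$. Also $\zeta(v)=\|w\|^{-2l}$. A real polynomial on a smooth algebraic variety has finitely many critical values \cite{bcr}. So on the support of $\mu$ the function $\zeta$ takes its values in the finite set
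\[
\Sigma=\{0\}\cup\{\kappa^{-l}:\ \kappa\text{ is a critical value of }\|\cdot\|^2\text{ on }O\},
\]
which does not depend on the subsequence.

Let $t>0$ and $t\notin\Sigma$. Suppose that $t_{M-l}<t\le t_M$ for infinitely many $M$. Applying (\ref{moments}) along these $M$, we get
\[
\int\zeta^2\dd\mu\le t\int\zeta\,\dd\mu\le\Big(\int\zeta\,\dd\mu\Big)^2,\qquad\int\zeta\,\dd\mu\ge t .
\]
This forces $\zeta=t$ almost surely, which is impossible. Thus the sequence $t_M$ crosses every positive level outside $\Sigma$ upwards only finitely often, and therefore it converges to some $t_\infty$. By (\ref{moments}), $\zeta=t_\infty$ almost surely, so $t_\infty\in\Sigma$. Finally $t_\infty\ne0$, because $\|u_M\|$ grows at most exponentially. We conclude that along the multiples of $l$, the sequence $\|u_M\|^{2/M}$ tends to a critical value. This value is positive since $0\notin O$.

The residues of $\D$ modulo $l$ form a group. So for every large $M\in\D$ there are $l',l''$, from a fixed finite subset of $\D$, such that $M-l'$ and $M+l''$ are multiples of $l$. The inequality (\ref{shift}), applied with $l'$ and $l''$, shows that the same limit holds along all of $\D$. By Step 2 it equals $c_T$.
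\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By (\ref{sums}), $Z_M>0$ if and only if $u_M\ne0$, so the two definitions of $\D$ agree. The statements about $\D$ and about the vanishing of $Z_*$ follow from Theorem~\ref{git}, applied to the norms $\|\cdot\|_\rho$. Suppose that $\D$ is non-empty. The same theorem and the first inequality of Lemma~\ref{sw} give $\liminf_{M\in\D}Z_M^{1/M}\ge Z_*$.

For the opposite bound fix $\delta>0$. Every density matrix $\rho_a$ satisfies $\rho_a<(1+\delta)\rho'_a$, where $\rho'_a=(\rho_a+\delta/q)/(1+\delta)$ is a positive definite density matrix. For fixed $\rho'$ this is an open condition on $\rho$. By compactness, the families $\rho'$ can be taken from a finite set $\mathcal R_\delta$, which depends neither on $M$ nor on $T$. Thus
\[
\max_\rho\|u_M\|^2_\rho\le(1+\delta)^{M|\E|}\max_{\rho'\in\mathcal R_\delta}\|u_M\|^2_{\rho'} .
\]
Lemma~\ref{sw} and Theorem~\ref{git} now give
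\begin{equation}\label{net}
\limsup_MZ_M^{1/M}\le(1+\delta)^{|\E|}\max_{\rho'\in\mathcal R_\delta}c(\rho')\le(1+\delta)^{|\E|}Z_* ,
\end{equation}
and we let $\delta\to0$.
\end{proof}

One could fear that, for special tensors, $Z_M$ is reduced by an exponentially large cancellation which any small perturbation destroys. The variational formula shows that this never happens.

\begin{theorem}\label{cont}
For fixed $\E$, $q$ and $\mathcal H$, the rate $Z_*$ is a continuous semialgebraic function of $T\in W$. In particular, it is H\"older continuous on bounded sets.
\end{theorem}

\begin{proof}
The sets $\{g:\|g\cdot T\|_\rho^2<t\}$ form a semialgebraic family with parameters $(T,\rho,t)$, where $\rho$ is positive definite but need not be normalised. By Hardt's theorem \cite{bcr}, the parameter space is a finite union of path-connected semialgebraic pieces, over each of which the family is topologically a product. Within one piece the inclusions of these sets into $\G$ are homotopic. So either all of them contain an essential cycle, or none does. Hence the condition $c(\rho)<t$ is semialgebraic in $(T,\rho,t)$. It follows that $c$ and $Z_*$ are semialgebraic functions.

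Each $c(\rho)$ is an infimum of continuous functions of $T$, so it is upper semicontinuous in $T$. By (\ref{net}), $Z_*$ differs from a finite maximum of such functions by a factor at most $(1+\delta)^{|\E|}$. So $Z_*$ is upper semicontinuous too. Next, $Z_M$ is a sum of squared moduli of polynomials in $T$, and $Z_M^{1/M}\le q^{|\E|}\|T\|^2$. Therefore the functions $Z_M^{1/M}$ are plurisubharmonic and locally uniformly bounded. By Fatou's lemma and the upper semicontinuity, $Z_*=\limsup_MZ_M^{1/M}$ is plurisubharmonic.

Suppose that $Z_*$ is not lower semicontinuous at $T$. Then, for some $\delta>0$, the point $T$ lies in the closure of the semialgebraic set $\{Z_*<Z_*(T)-\delta\}$. The curve selection lemma \cite{bcr} gives an arc $T(s)$, real analytic near $s=0$, with $T(0)=T$, which lies in this set for small $s>0$. Extend it holomorphically to a disc. Then $Z_*(T(s))$ is subharmonic. The value of a subharmonic function at a point equals its upper limit along any segment ending at that point \cite[Section 3.8]{ransford}. This is a contradiction. H\"older continuity follows from the {\L}ojasiewicz inequality \cite{bcr}.
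\end{proof}

We turn to the saddle-point equations. The function $F$ is linear in each message. Whenever $F(x,y)$ and all $\tr(x_ay_a)$ are non-zero, define matrices $\hat x_a$, $\hat y_a$ by requiring, for all $X$ and $Y$,
\begin{equation}\label{update}
\frac{F(x,y)|_{x_a\to X}}{F(x,y)}=\frac{\tr(X\hat y_a)}{\tr(x_ay_a)},\qquad
\frac{F(x,y)|_{y_a\to Y}}{F(x,y)}=\frac{\tr(\hat x_aY)}{\tr(x_ay_a)} .
\end{equation}
These are the messages produced by one step of belief propagation at the nodes $\bar a$ and $\underline a$. They are normalised so that $\tr(\hat x_ay_a)=\tr(x_a\hat y_a)=\tr(x_ay_a)$. The BP equations are $\hat x=x$, $\hat y=y$.

We call positive definite messages an \emph{$\epsilon$-solution} if
\[
\hat x_a\le(1+\epsilon)x_a,\qquad\hat y_a\le(1+\epsilon)y_a\qquad\text{for all }a .
\]
Because of the normalisation, a $0$-solution is an exact solution. The notion is unchanged by rescaling the messages. It is also gauge covariant: the messages $(x,y)$ for $g\cdot T$ correspond to $(g^*xg,\,g^{-1}y(g^*)^{-1})$ for $T$.

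We treat the magnetisation at the same time. Let $\Pi$ be an orthogonal projection in one of the spaces $\mathcal H_r$, for instance onto spin up. Its mean on the covers, and its BP estimate, are
\[
m_M=\frac{\sum_\pi\langle\psi_\pi,M^{-1}\sum_{i=1}^M\Pi^{(i)}\psi_\pi\rangle}{\sum_\pi\|\psi_\pi\|^2},\qquad
m(x,y)=\frac{\langle T,\Pi\,xTy\rangle}{\langle T,xTy\rangle}.
\]
A field $h$ is introduced by replacing $T$ with $T_h=\mathrm e^{h\Pi/2}T$.

\begin{theorem}\label{bp}
Suppose that $Z_*>0$.
\begin{enumerate}
\item[(i)] There are $\epsilon$-solutions $(x^\epsilon,y^\epsilon)$, for all $\epsilon>0$, such that $B(x^\epsilon,y^\epsilon)\to Z_*$ as $\epsilon\to0$.
\item[(ii)] The function $f(h)=\log Z_*(T_h)$ is differentiable outside a finite set. If it is differentiable at $0$, then $m_M\to f'(0)$ along $\D$, and the $\epsilon$-solutions in (i) can be chosen so that $m(x^\epsilon,y^\epsilon)\to f'(0)$.
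\end{enumerate}
\end{theorem}

\begin{proof}
Allow all positive definite $\rho$, and put $\|w\|^2_{\rho,h}=\langle w,\mathrm e^{h\Pi}\rho w\rangle$. Let $c(\rho,h)$ be the quantity (\ref{vp}) for $T_h$. Equivalently, it is $c_T$ for this norm. It is positive, and homogeneous of degree one in each $\rho_a$. By the proof of Theorem~\ref{cont} it is semialgebraic in $(\rho,\mathrm e^h)$.

Write $\rho_a=\mathrm e^{A_a}$ with Hermitian $A_a$. In (\ref{sums}), $s_\lambda(\mathrm e^A)$ is the trace of the exponential of a Hermitian matrix linear in $A$, so it is log-convex in $A$. The factor $\|C_\lambda\|^2$, computed for $T_h$, is a polynomial in $\mathrm e^h$ with non-negative coefficients. Products and sums of log-convex functions are log-convex. By Theorem~\ref{git}, $\log c(\mathrm e^A,h)$ is therefore convex in $(A,h)$.

Put $\eta=\epsilon/q$. The function $\log c(\rho,0)+\eta\sum_a\log\det\rho_a$ on positive definite density matrices tends to $-\infty$ at the boundary, so it has a maximiser $\rho^\epsilon$. Since $\log\det\rho^\epsilon_a\le0$, comparison with any fixed $\rho$ shows that $c(\rho^\epsilon,0)\to Z_*$ as $\epsilon\to0$. By homogeneity, all positive definite $\rho$ satisfy
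\begin{equation}\label{touch}
\log c(\rho,0)\le\text{const}+\sum_a\big[(1+\epsilon)\log\tr\rho_a-\eta\log\det\rho_a\big],
\end{equation}
with equality at $\rho^\epsilon$.

By Theorem~\ref{git}, for each $(\rho,h)$ there is a critical point $w(\rho,h)\in O$ of $\|\cdot\|^2_{\rho,h}$ with value $c(\rho,h)$. A semialgebraic family of non-empty sets has a semialgebraic selection, and a semialgebraic map is $C^1$ on a dense open set \cite{dries}. Choose $w$ in this way, as a function of $(\rho,\mathrm e^h)$. Since $w$ is critical, on this dense set the differential of $\log c$ equals the differential of $\log\|w\|^2_{\rho,h}$ taken at fixed $w$.

Let $(\rho,h)\to(\rho^\epsilon,0)$ within the dense set. The points $w(\rho,h)$ stay bounded, and we take a limit point $w\in O$. It is critical for $\|\cdot\|^2_{\rho^\epsilon}$, with value $c(\rho^\epsilon,0)$. A limit of gradients of a convex function is a subgradient. So the differential of $\log\|w\|^2_{\rho,h}$ at $(\rho^\epsilon,0)$ is a subgradient of $\log c$ in the variables $(A,h)$. Its $A$-component must then equal the differential of the smooth upper bound (\ref{touch}). For the model $w$ with messages $(x,y)=(\rho^\epsilon,1)$, by (\ref{update}), this says
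\[
\hat y_a=(1+\epsilon)-\eta(\rho_a^\epsilon)^{-1}.
\]
Criticality on the orbit means that $\langle w,\rho^\epsilon(\xi w-w\xi)\rangle=0$ for every matrix $\xi$ acting on the edge $a$. By (\ref{update}) this is $\tr(\rho_a^\epsilon\xi\hat y_a)=\tr(\hat x_a\xi)$, that is,
\[
\hat x_a=\hat y_a\rho^\epsilon_a=(1+\epsilon)\rho_a^\epsilon-\eta .
\]
So both inequalities defining an $\epsilon$-solution hold strictly. They remain valid when $w$ is replaced by a sufficiently close point $g\cdot T$. We choose this point so that $B$ and $m$ change by less than $\epsilon$. Gauge covariance now gives (i).

The function $\mathrm e^{f(h)}$ is positive and semialgebraic in $\mathrm e^h$, hence differentiable outside a finite set. The convex functions $M^{-1}\log Z_M(T_h)$ converge to $f$ along $\D$, and their derivatives at $0$ are $m_M$. So $m_M\to f'(0)$ if this derivative exists. Finally, the $h$-component $m^\epsilon\in[0,1]$ of the subgradient above is the BP magnetisation of the model $w$. It satisfies
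\[
f(h)\ge\log c(\rho^\epsilon,h)\ge\log c(\rho^\epsilon,0)+m^\epsilon h\qquad\text{for all }h .
\]
Every limit point of $m^\epsilon$ as $\epsilon\to0$ is thus a subgradient of $f$ at $0$. This proves (ii).
\end{proof}

Let us see what the formula (\ref{vp}) gives in special cases. It can be bounded from both sides by finite-dimensional problems. Let $\mathcal T\subset\G$ consist of the families of upper triangular matrices with positive diagonal. By the QR decomposition, $\G\setminus\mathcal T$ is homotopy equivalent to $K$ with one point removed, which has no homology in degree $n$. So every essential cycle meets $\mathcal T$, and also each of its translates. The translates of $K$ are essential. Hence, for all $g_1,g_2\in\G$,
\begin{equation}\label{sandwich}
\inf_{b\in\mathcal T}\|g_1bg_2\cdot T\|_\rho^2\ \le\ c(\rho)\ \le\ \max_{k\in K}\|g_1kg_2\cdot T\|^2_\rho .
\end{equation}

For $\rho_a=1/q$ the norm is invariant, and the cycles $Kg$ give $c(\rho)=q^{-|\E|}\inf_g\|g\cdot T\|^2$. This infimum is the squared norm of the minimal canonical form of the network \cite{acuaviva}. As $\rho_a\le1$ for every density matrix, we get
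\[
q^{-|\E|}\inf_g\|g\cdot T\|^2\ \le\ Z_*\ \le\ \inf_g\|g\cdot T\|^2 .
\]

A classical model has weights $\gamma_r(\phi,\phi')\ge0$, where $\phi$ and $\phi'$ are the states of the outgoing and incoming edges. It corresponds to $T_r=\sum_{\phi,\phi'}\gamma_r(\phi,\phi')^{1/2}\,|\phi,\phi'\rangle\otimes|\phi\rangle\langle\phi'|$. Then $F$ is an increasing function of the diagonal entries of the messages and does not depend on the other entries. For diagonal $\rho$ and $b\in\mathcal T$ these entries satisfy $x_{ss}\ge\rho_{ss}b_{ss}^2$ and $y_{ss}\ge b_{ss}^{-2}$, with equality for diagonal $b$. So for $g_1=g_2=1$ the infimum in (\ref{sandwich}) can be restricted to diagonal $b$.

Now write each $\log F_r$ as a maximum over a probability distribution $\beta_r$, by the Gibbs variational principle. The numbers $\log b_{ss}$ become Lagrange multipliers, which force the two ends of each edge to have a common marginal $\beta_a$. The supremum over $\rho_a$ of the remaining term $\sum_s\beta_a(s)\log(\rho_a)_{ss}$ is $-S(\beta_a)$, where $S$ is the Shannon entropy. The lower bound on $\log Z_*$ is therefore
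\[
\max_\beta\Big[\sum_r\big(\langle\log\gamma_r\rangle_{\beta_r}+S(\beta_r)\big)-\sum_aS(\beta_a)\Big].
\]
This is the classical Bethe variational principle, and by \cite[Theorem 33]{vontobel} it is exact. The cycles go unnoticed in the classical theory because one fixed transversal, $\mathcal T$, suffices there.

Two small examples show that (\ref{vp}) cannot be replaced by a maximum over solutions of the BP equations. In both, $\mathcal H=\C$.

First take one node with one loop, $q=2$ and $T=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Each cycle of $\pi$ contributes a factor $4$ to $\|\psi_\pi\|^2$, so $Z_M=\binom{M+3}{3}$ and $Z_*=1$. The BP equations require $TyT^*\propto y$ and $T^*xT\propto x$. Their only non-zero positive semidefinite solutions are multiples of $y=\mathrm{diag}(1,0)$ and $x=\mathrm{diag}(0,1)$. For these $\tr(xy)=0$, and $B$ is not defined. So $\epsilon$ cannot be set to zero in Theorem~\ref{bp}.

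Next take two nodes joined by three parallel edges, $q=3$ and $T=|v\rangle\langle v'|$, where
\[
v=-|000\rangle+|001\rangle+|010\rangle+|100\rangle+\delta\,|222\rangle,\qquad\delta>0,
\]
and $v'$ is obtained from $v$ by exchanging $0$ and $1$. In a configuration of non-zero weight, each connected component of a cover has either all its edges in the state $2$, or none. The second case is impossible: with $j$ copies of each node there would be at most $j$, and at least $2j$, edges in the state $1$. Hence $\psi_\pi=\delta^{2M}$ for all $\pi$, and $Z_*=\delta^4$. On the other hand, contracting two legs of $v$ or $v'$ with $e=|0\rangle+|1\rangle$ gives $e$ again. So $x_a=y_a=|e\rangle\langle e|$ is an exact solution, with $B=16/4^3=1/4$. For small $\delta$, the largest BP value, proposed in \cite{hv}, exceeds $Z_*$ by an arbitrarily large factor.

In summary, the average over wrappings has a growth rate for every tensor network state on a finite graph, and the rate is given by the variational principle (\ref{vp}). The edge marginals of the classical principle become density matrices, and its Lagrange multipliers become cycles in the gauge group. The results concern the average over covers of a fixed graph. For a typical cover, Markov's inequality makes $Z_*$ an upper bound on the growth rate, and we make no claim that it is attained. The size of the subexponential corrections, and the extension to Grassmann tensors as in Efetov's original problem, are not treated here.

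\end{document}
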